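# Symmetrical FastICA Can Need a Tower of Exponentials of Iterations

Claude

*Autonomous unpublished manuscript*

***Abstract*—With the kurtosis cost function, FastICA converges cubically near a solution, both for one unit and with symmetrical orthogonalization. This paper shows that the two versions can differ enormously away from the solutions. We consider the ideal algorithm in exact arithmetic, with $n$ sources whose kurtoses have the same nonzero magnitude. For infinitely many (very large) $n$, we construct a rational orthogonal initial matrix with entries of $O(\log n)$ bits. Iterated separately, its rows find all $n$ sources to accuracy $10^{-16}$ in four steps. With symmetrical orthogonalization, the algorithm converges to the same solution, but the outputs first stay mixed for a number of steps that is at least a tower of twos of height proportional to $\sqrt n$. Hence no tower of fixed height in the input size bounds the separation time of the runs that succeed. The initial matrices are specially structured, and no claim is made for random starts or rounded arithmetic.**

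***Index Terms*—Cubic convergence, FastICA, independent component analysis (ICA), lower bound, symmetrical orthogonalization.**

## I. Introduction: Orthogonalization and the Speed of FastICA

In independent component analysis (ICA), we observe $\mathbf x=\mathbf A\mathbf s$, where the $n$ elements of $\mathbf s$ are independent with zero mean and unit variance. After whitening, $\mathbf z=\mathbf V\mathbf x$, the task is to find an orthogonal $\mathbf W$ for which $\mathbf W\mathbf z$ lists the sources up to order and sign. The kurtosis-based FastICA algorithm [6], [7] replaces each row $\mathbf w_j^T$ of $\mathbf W$ by the transpose of

$$\bar{\mathbf w}_j=\mathrm E\{\mathbf z(\mathbf w_j^T\mathbf z)^3\}-3\mathbf w_j. \tag{1}$$

The *one-unit* algorithm then scales each row to unit length. The *symmetrical* algorithm instead sets $\mathbf W=(\bar{\mathbf W}\bar{\mathbf W}^T)^{-1/2}\bar{\mathbf W}$.

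In terms of the orthogonal matrix $\mathbf U=\mathbf W\mathbf V\mathbf A$, step (1) reads $\bar u_{jl}=\kappa_lu_{jl}^3$, where $\kappa_l$ is the kurtosis of source $l$ [7], [10, eq. (28)]. We work under the following assumption.

*Assumption 1:* Expectations and arithmetic are exact, and $|\kappa_1|=\dots=|\kappa_n|\neq0$.

The common magnitude cancels in the normalization. A negative $\kappa_l$ only reverses the sign of column $l$ at every step, and we disregard these reversals. The symmetrical algorithm is then

$$\bar{\mathbf U}(t)=\big(u_{jl}(t)^3\big),\qquad \mathbf U(t+1)=\big(\bar{\mathbf U}(t)\bar{\mathbf U}(t)^T\big)^{-1/2}\bar{\mathbf U}(t). \tag{2}$$

Oja and Yuan [10], following [9], asked whether the rotation introduced by the orthogonalization can spoil the speed of the one-unit algorithm. They proved that locally it cannot: (2) converges cubically near each separating matrix. For $n=2$, they also described the global behavior and found it equally favorable. Our question is whether a comparable global statement holds for general $n$.

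Any global bound must depend on the start, which may be arbitrarily close to an unstable fixed point. A natural measure is the number of bits needed to write the start down. For one unit, the answer is simple. The $t$th iterate from $(u_l)$ is proportional to $(u_l^{3^t})$, so a source is found exactly when one element has strictly largest magnitude. If the $u_l$ are rational with common denominator $Q$, every other magnitude is then at most $1-1/Q$ times the largest. The error after $t$ steps is therefore at most

$$\sqrt n\,\exp(-3^t/Q). \tag{3}$$

For fixed accuracy, the length of every successful run is thus at most linear in the input size. The same is true of (2) when $n=2$, because the cubed rows are then already orthogonal [10, eq. (34)].

Other earlier work is also encouraging. The one-unit iteration was studied further by Douglas [4] and by Regalia and Kofidis [11]. Zhai *et al.* [15] used iteration (2) for dictionary learning and conjectured that the only local maxima of $\sum u_{jl}^4$ on the orthogonal group are the signed permutations. Boumal [3] and, independently, Jin [8] proved this. They also showed that every other stationary point has a direction of positive curvature. Premature stopping near unstable fixed points has been reported [13], [14], but we know of no published lower bound for (2) that is superpolynomial in the input size.

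We show that no bound like (3) exists for the symmetrical algorithm. Define

$$\operatorname{tow}_0(b)=b,\qquad \operatorname{tow}_{k+1}(b)=2^{\operatorname{tow}_k(b)}.$$

Under Assumption 1 and for large $n$, there are rational starts with entries of $O(b+\log n)$ bits from which (2) separates the sources, but only after at least $\operatorname{tow}_k(b)$ steps, with $k$ proportional to $\sqrt n$. The delay is caused by the orthogonalization alone. Without it, the rows of the same matrix reach $n$ different sources, to accuracy $10^{-16}$, in four steps.

The closest earlier construction is that of Du *et al.* [5]. They designed a function on which gradient descent passes a chain of saddle points, each delaying it by a constant factor longer than the previous one. We borrow their idea that waiting at one saddle brings the iterate closer to the stable set of the next. Their bound is exponential and holds for random starts. Ours holds for special starts, but the cost function is the standard one and each stage exponentiates the delay. This growth comes from the cubic convergence itself. In $t$ steps a small variable shrinks to about $\exp(-3^t)$, and if it then becomes unstable, it needs about $3^t$ steps to grow back.

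Section II introduces a family of matrices on which (2) can be followed exactly. Section III builds a chain of delays in this family. Section IV completes the initial matrix and proves the lower bound, and Section V concludes the paper.

## II. An Invariant Family of Matrices

### A. From Matrices to Functions

Iteration (2) uses both the elementwise and the ordinary matrix product. We therefore work in a commutative matrix algebra in which both operations are explicit, a signed relative of the algebras of Bose and Mesner [2].

Take finitely many variables with values $\pm1$, and call each one either *light* or *heavy*. A *monomial* is a product of distinct variables, possibly empty, multiplied by $1$ or by the imaginary unit $\mathrm i$. If a monomial $\mu$ contains $e$ heavy variables, its *weight* is $d(\mu)=4^e$. Every complex function $f$ of the variables has a unique expansion

$$f=\sum_\mu f[\mu]\,\mu$$

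with real coefficients. The coefficient $f[1]$ is the mean of $\operatorname{Re}f$, and $\sum_\mu f[\mu]^2$ is the mean of $|f|^2$. Define

$$Cf=\sum_\mu\frac{f[\mu]^3}{d(\mu)}\,\mu. \tag{4}$$

To represent functions by real matrices, let

$$\mathbf X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \mathbf J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad \mathbf H=\mathbf I_4-\tfrac12\mathbf 1\mathbf 1^T.$$

The matrix $\mathbf H$ is symmetric and orthogonal, with elements $\pm\frac12$. Assign $\mathbf J$ to $\mathrm i$, assign $\mathbf X$ to each light variable, and assign $\mathbf X\otimes\mathbf H$ to each heavy variable. Let $\mathbf R(\mu)$ be a Kronecker product with one factor for each of these symbols. The factor is the assigned matrix if the symbol occurs in $\mu$, and the identity of the same size otherwise. Put $\mathbf R(f)=\sum_\mu f[\mu]\mathbf R(\mu)$. With $n_1$ light and $n_2$ heavy variables, the dimension is

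$$n=2^{1+n_1+3n_2}. \tag{5}$$

*Lemma 1:* Let $|f|=1$ everywhere. Then $\mathbf R(f)$ is orthogonal and all its diagonal elements equal $f[1]$. Every other nonzero element equals $\pm f[\mu]/\sqrt{d(\mu)}$ for some $\mu\ne1$. If $Cf$ has no zero, then step (2) is defined at $\mathbf R(f)$ and acts as

$$f\leftarrow Cf/|Cf|. \tag{6}$$

*Proof:* The matrices representing the variables commute, are symmetric, and have square $\mathbf I$. The matrix representing $\mathrm i$ commutes with them, is skew-symmetric, and has square $-\mathbf I$. Hence $\mathbf R(fg)=\mathbf R(f)\mathbf R(g)$, and complex conjugation corresponds to transposition. In particular, $\mathbf R(f)\mathbf R(f)^T=\mathbf R(|f|^2)=\mathbf I$.

For two different monomials, some Kronecker factor is the identity for one and has zero diagonal for the other. The matrices $\mathbf R(\mu)$ therefore have disjoint supports. The nonzero elements of $\mathbf R(\mu)$ are $\pm d(\mu)^{-1/2}$. This gives the statement on the elements, and it shows that the elementwise cube of $\mathbf R(f)$ is $\bar{\mathbf U}=\mathbf R(Cf)$.

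If $Cf$ has no zero, then $\mathbf R(|Cf|)$ is the square of the invertible symmetric matrix $\mathbf R(|Cf|^{1/2})$. It is thus positive definite, and its square is $\bar{\mathbf U}\bar{\mathbf U}^T$. This proves (6). ∎

*Remark:* Each $\mathbf R(\mu)$ is a fixed point of the kind found in [10, Lemma 4]. Our matrices are linear combinations of these fixed points.

### B. Stacking Several Functions

Let $M=2^e$, and let functions $f_\ell$, called *layers*, be labeled by $\ell\in\mathbb Z_2^e$. Introduce new light variables $\zeta_1,\dots,\zeta_e$. The *stack* of the layers is the function $f$ that equals $f_\ell$ when $\zeta_j=(-1)^{\ell_j}$ for all $j$. For $\gamma\in\mathbb Z_2^e$ and a monomial $\mu$ in the old variables,

$$f[\zeta^\gamma\mu]=\frac1M\sum_\ell(-1)^{\gamma\cdot\ell}f_\ell[\mu]. \tag{7}$$

The layers interact only through the monomials that they share.

*Lemma 2:* On layer $\ell$, the function $Cf$ equals $F_\ell/M^2$, where

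$$F_\ell=\sum_\mu\frac{\mu}{d(\mu)}\sum_{\ell'+\ell''+\ell'''=\ell}f_{\ell'}[\mu]\,f_{\ell''}[\mu]\,f_{\ell'''}[\mu]. \tag{8}$$

Thus (6) replaces each $f_\ell$ by $F_\ell/|F_\ell|$, provided that no $F_\ell$ has a zero.

In particular, suppose that $\mu$ occurs in at most two layers, with coefficients $\alpha$ and $\alpha'$. Its contributions to these two layers are

$$\frac{\alpha^3+3\alpha\alpha'^2}{d(\mu)}\,\mu\qquad\text{and}\qquad\frac{\alpha'^3+3\alpha'\alpha^2}{d(\mu)}\,\mu, \tag{9}$$

and it contributes to no other layer.

*Proof:* Substitute (7) into (4) and use $d(\zeta^\gamma\mu)=d(\mu)$. On layer $\ell$, the sum over $\gamma$ produces the factor $\sum_\gamma(-1)^{\gamma\cdot(\ell+\ell'+\ell''+\ell''')}$. It equals $M$ if $\ell'+\ell''+\ell'''=\ell$ and zero otherwise, which gives (8). A sum of three labels chosen from two equals the label that is chosen an odd number of times. This gives (9). ∎

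### C. Behavior Near the Identity

We need a version of the local cubic convergence of [10] with an explicit neighborhood. The proof uses an elementary fact about a complex number $g$ and a positive number $\lambda$:

$$|g-\lambda|\le\delta\lambda,\quad\delta<1\quad\Longrightarrow\quad g\ne0,\quad\operatorname{Re}(g/|g|)\ge\sqrt{1-\delta^2}. \tag{10}$$

*Lemma 3:* Let $|f|=1$, $a=f[1]\ge0.99$, and $\lambda\ge0$. Then $Cf+\lambda$ has no zero. If $f'=(Cf+\lambda)/|Cf+\lambda|$ and $a'=f'[1]$, then $a'\ge a$ and

$$\sqrt{1-a'^2}\le1.04\,\big(\sqrt{1-a^2}\big)^3.$$

In particular, iteration (2) started at $\mathbf R(f)$ converges to $\mathbf I$ with order at least three.

*Proof:* Put $\epsilon=\sqrt{1-a^2}$. Since $\sum_{\mu\ne1}f[\mu]^2=\epsilon^2$,

$$|Cf-a^3|\le\sum_{\mu\ne1}|f[\mu]|^3\le\epsilon^3.$$

By (10), $\operatorname{Re}f'\ge\sqrt{1-(\epsilon/a)^6}$ everywhere, and the mean $a'$ obeys the same bound. Both inequalities follow because $a^{-3}<1.04$ and $\epsilon^2<0.02$. For the last statement, take $\lambda=0$ and note that $\|\mathbf R(f)-\mathbf I\|_F^2=2n(1-a)$ lies between $n\epsilon^2$ and $2n\epsilon^2$. ∎

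## III. A Chain of Delays

The chain has two kinds of layers. A *timer* is described by one angle, like the two-source problem of [10]. A *relay* is a monomial times a real function. Normalization rounds a real function to $\pm1$, so a relay stays exactly constant until a threshold is crossed. Each timer switches one relay, and that relay makes the next timer unstable.

### A. Timers and Relays

We use seven heavy variables $h_1,\dots,h_7$, and no others anywhere in the construction. Put

$$p=h_1h_2,\qquad q=h_3h_4h_5h_6,\qquad v=h_1h_3h_4,\qquad w=vh_7.$$

Counting heavy variables gives the following weights.

| Monomials | $1$ | $p$ | $q$ | $pq$ | $v,vp,vq,vpq$ | $w,wp,wq,wpq$ |
|---|---|---|---|---|---|---|
| Weight | $1$ | $16$ | $256$ | $4096$ | $64$ | $256$ |

Let $e_\pm=(1-p)(1\pm q)/4$, the indicator of the set where $p=-1$ and $q=\pm1$. A relay has three states:

$$\begin{aligned}\rho_0&=\tfrac12(q+pq)+e_+w+e_-v,\\ \rho_1&=\tfrac12(q+pq)+e_++e_-v=\tfrac14(1-p+3q+pq)+e_-v,\\ \rho_2&=1.\end{aligned} \tag{11}$$

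All three take only the values $\pm1$. Indeed, $\rho_0$ and $\rho_1$ both equal $q$ where $p=1$, and both equal $v$ where $e_-=1$. Where $e_+=1$, they equal $w$ and $1$, respectively. Two coefficients will matter:

$$(\rho[1],\rho[pq])=(0,\tfrac12),\ (\tfrac14,\tfrac14),\ (1,0)\qquad\text{for }\rho=\rho_0,\ \rho_1,\ \rho_2. \tag{12}$$

Let $N\ge4$ be a power of two. Take $\log_2N$ light variables and list their $N$ products as $m_1,\dots,m_N$, with $m_N=1$. Set $m_0=m_1$. For $0\le k\le N$, let $o_k=m_k$ if $k$ is even and $o_k=\mathrm i\,m_k$ if $k$ is odd. These are $N+1$ distinct monomials of weight one, alternately real and imaginary, and $o_N=1$.

The *chain* $\psi$ is the stack, in any order, of the following $2N$ layers, where $k=1,\dots,N$.

1) Relay $k$ is $o_k\rho^{(k)}$, where $\rho^{(k)}$ is one of the states (11). Write $r_k=\rho^{(k)}[1]$ and $\sigma_k=\rho^{(k)}[pq]$.

2) Timer $k$ is $x_k\,o_kpq+y_k\,o_{k-1}$, where $x_k,y_k>0$ and $x_k^2+y_k^2=1$. Write $\tau_k=y_k/x_k$.

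One term of a timer is real and the other is imaginary, so $|\psi|=1$. The monomial $o_kpq$ can occur only in relay $k$ and timer $k$. The monomial $o_k$ can occur only in relay $k$ and timer $k+1$, when these exist. No other monomial is shared, so (9) applies throughout. For the ends of the chain, put $r_0=0$ and $y_{N+1}=0$.

### B. One Step of the Chain

*Lemma 4:* Let every $\tau_k$ be rational. Then $0<|C\psi|\le5/(4N^2)$ everywhere, and step (6) produces another chain. The timers change by

$$\tau_k\leftarrow2^{12}\,\tau_k\,\frac{y_k^2+3r_{k-1}^2}{x_k^2+3\sigma_k^2}, \tag{13}$$

so the $\tau_k$ remain positive and rational. If relay $k$ is in state $\rho_0$, it stays there when $\tau_k^2<5/7$ and moves to $\rho_1$ when $\tau_k^2>5/7$. From state $\rho_1$ or $\rho_2$, it moves to $\rho_2$.

*Proof:* By (9), the function (8) for timer $k$ is

$$F=2^{-12}(x_k^3+3x_k\sigma_k^2)\,o_kpq+(y_k^3+3y_kr_{k-1}^2)\,o_{k-1}.$$

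Its modulus is a constant in $(0,5]$, and normalization gives (13). The new value is rational because $x_k^2=1/(1+\tau_k^2)$ and $y_k^2=1-x_k^2$ are rational.

For relay $k$, the function (8) is $o_kG$, where $G$ is the real function

$$G=C\rho^{(k)}+3\cdot2^{-12}\sigma_kx_k^2\,pq+3r_ky_{k+1}^2.$$

The new state is the sign of $G$.

In state $\rho_0$, the table of weights gives

$$2^{15}G=16q+(1+12x_k^2)\,pq+8e_+w+32e_-v.$$

Using $x_k^2=1-y_k^2$, we obtain

$$2^{15}G=\begin{cases}(17+12x_k^2)\,q,&p=1,\\ 32v-(3+12y_k^2),&e_-=1,\\ 8w+(3+12y_k^2),&e_+=1.\end{cases}$$

The signs in the first two cases are always $q$ and $v$. In the third case, the sign is $w$ if $y_k^2<5/12$ and $+1$ if $y_k^2>5/12$. The threshold corresponds to $\tau_k^2=5/7$, which no rational number satisfies.

In state $\rho_1$,

$$64G=1+48y_{k+1}^2-\frac p{16}+\frac{27q}{256}+\frac{(1+48x_k^2)\,pq}{4096}+\frac{e_-v}{16}.$$

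The magnitudes of the last four terms add up to less than $1/4$, so $G>0$.

In state $\rho_2$, we have $G=1+3y_{k+1}^2>0$.

In every case $0<|G|\le5$. Lemma 2 with $M=2N$ now gives the bounds on $|C\psi|$. ∎

### C. Switching Times

Fix an integer $b\ge1$ and put $\eta=2^{-b-8}$. Let $\psi(0)$ be the chain with every relay in state $\rho_0$ and

$$(x_1,y_1)=\Big(\frac35,\frac45\Big),\qquad(x_k,y_k)=\Big(\frac{1-\eta^2}{1+\eta^2},\frac{2\eta}{1+\eta^2}\Big)\quad(k\ge2). \tag{14}$$

By Lemma 4, all the iterates $\psi(t)$ are defined. Let $t_k$ be the first time at which relay $k$ is not in state $\rho_0$.

*Lemma 5:* Every $t_k$ is finite. Moreover, $t_1=1$ and

$$t_k>t_{k-1}+1+\frac b{15}\,3^{t_{k-1}},\qquad k=2,\dots,N. \tag{15}$$

Consequently, $t_N\ge\operatorname{tow}_{N-4}(b)$.

*Proof:* Since $\tau_1(0)^2=16/9>5/7$, we have $t_1=1$. Let $k\ge2$ and assume that $t_{k-1}$ is finite.

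For $t<t_{k-1}$, the coefficient $r_{k-1}$ is exactly zero. Hence (13) gives $64\tau_k(t+1)\le(64\tau_k(t))^3$. By (14), $64\tau_k(0)\le256\eta=2^{-b}$. Therefore

$$64\,\tau_k(t)\le2^{-b3^t},\qquad0\le t\le t_{k-1}. \tag{16}$$

In particular, timer $k$ stays below its threshold during this period.

For $t\ge t_{k-1}$, we have $r_{k-1}\in\{\frac14,1\}$. As long as relay $k$ is in state $\rho_0$, we also have $\sigma_k=\frac12$. The fraction in (13) then lies between $3/28$ and $16/3$, so

$$2^8\,\tau_k(t)\le\tau_k(t+1)\le2^{15}\,\tau_k(t). \tag{17}$$

By the lower bound, the threshold is eventually passed, and $t_k$ is finite. It is first passed at time $t_k-1$. Combining (16) with the upper bound in (17) gives

$$1<64\,\tau_k(t_k-1)\le2^{\,15(t_k-1-t_{k-1})-b3^{t_{k-1}}},$$

which is (15).

From (15), $t_2\ge3$, $t_3\ge6$, and $t_4\ge\max(56,b)$. Since $3^t/15\ge2^t$ for $t\ge7$, we have $t_k\ge2^{t_{k-1}}$ for $k\ge5$. The last claim follows. ∎

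*Remark:* The initial angles need not be very small. Already for $b=1$, inequality (15) gives $t_5>10^{25}$. The algorithm generates the tiny numbers itself.

## IV. Lower Bound for the Symmetrical Algorithm

The chain is slow, but it does not end at a separating matrix. We now stack it with 15 more layers. They give each row a dominant element from the start, leave the chain undisturbed until time $t_N$, and then carry the whole matrix to the identity.

### A. The Initial Matrix

As labels we use the 16 subsets of $\{1,\dots,5\}$ of odd size, added by symmetric difference. Adding the full set to every label identifies them with the group of even subsets, which is isomorphic to $\mathbb Z_2^4$. This shift preserves the relation $\ell'+\ell''+\ell'''=\ell$, so (8) can be used directly with the odd subsets. The layers are as follows.

1) The full set carries the chain $\psi$.

2) Each singleton $\{j\}$ carries a function $\beta_j$ of eight new light variables of its own. Split these into four pairs $(\xi,\xi')$, and let $\beta_j$ be the product of the four factors $(1+\xi+\xi'-\xi\xi')/2$. This is a standard bent function [12]. Its values are $\pm1$, its 256 nonzero coefficients are $\pm\frac1{16}$, and $\beta_j[1]=\frac1{16}$.

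3) Each three-element set $S$ carries a monomial $\omega_S$. These ten monomials are $q$ times ten distinct nonempty products of four further new light variables.

Note that $C\beta_j=\beta_j/256$ and $C\omega_S=\omega_S/256$.

Let $f(0)$ be this stack with $\psi=\psi(0)$, and put $\mathbf U(0)=\mathbf R(f(0))$. The chain has $2\log_2N+1$ light variables, and we have added $40+4+4$ more. By (5), the dimension is $n=2^{71}N^2$.

*Lemma 6:* In the stack above, replace $\psi$ by any function $\phi$ of the chain's variables, and put $a=\phi[1]$. The functions (8) are then

$$\begin{aligned}F_{\{1,\dots,5\}}&=C\phi+\tfrac{15}{256}a,\\ 256\,F_{\{j\}}&=\beta_j+\tfrac34+48a^2,\\ 256\,F_S&=\omega_S+\tfrac38+6a.\end{aligned} \tag{18}$$

*Proof:* The only monomial that can occur in more than one layer is $1$. Its coefficient is $a$ at the full set, $\alpha=\frac1{16}$ at the singletons, and zero elsewhere. Triples of equal labels produce $C\phi$, $C\beta_j$, and $C\omega_S$. The remaining ordered triples contribute as follows.

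- The full set is the sum of itself and a repeated singleton. This gives $15\alpha^2a$.
- A singleton is the sum of itself and another repeated label. This gives $3\alpha(4\alpha^2+a^2)$.
- A set $S$ is the sum of its three singletons. It is also the sum of the full set and the two other singletons. This gives $6\alpha^3+6\alpha^2a$.

Substituting $\alpha=\frac1{16}$ yields (18). ∎

### B. Separation Time

*Theorem 1:* Let $N\ge2^{12}$ be a power of two, let $b\ge1$ be an integer, and consider $n=2^{71}N^2$ sources under Assumption 1. The matrix $\mathbf U(0)$ is orthogonal and rational, with a common denominator of $O(b+\log n)$ bits. There is an integer

$$T\ge\operatorname{tow}_{N-4}(b)$$

for which the following statements hold, apart from the sign reversals caused by negative kurtoses.

1) In the symmetrical algorithm (2), $\bar{\mathbf U}(t)$ is nonsingular for every $t$, and $\mathbf U(t)$ converges to $\mathbf I$ with order at least three.

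2) For $0\le t\le T$, every diagonal element of $\mathbf U(t)$ equals $5/256$, and every other element has magnitude at most $3/256$.

3) The one-unit algorithm started from row $j$ of $\mathbf U(0)$ is within distance $52\,(3/5)^{3^t-1}$ of the $j$th unit vector after $t$ steps. For $t=4$, this is less than $10^{-16}$.

*Proof:* Orthogonality follows from Lemma 1. By (7), (11), and (14), the number $5\cdot2^{14}N(1+4^{b+8})$ is a common denominator. Take $T=t_N$, which is large enough by Lemma 5.

*Up to time $T$.* Among the layers of the chain, only relay $N$ can contain the monomial $o_N=1$. By (7) and (12),

$$\psi(t)[1]=0\quad(t<T),\qquad\psi(T)[1]=\frac1{8N}. \tag{19}$$

For both of these values of $a$, the constants added to $\beta_j$ and $\omega_S$ in (18) lie strictly between $0$ and $1$. These layers are therefore unchanged by a step. For $a=0$, the chain receives no additional term. By induction, for $t\le T$ the iterate $f(t)$ is the stack of $\psi(t)$, the $\beta_j$, and the $\omega_S$.

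*The next two steps.* At time $T$, the constant added to $C\psi(T)$ is $\lambda=15/(2048N)$. By Lemma 4,

$$\frac{|C\psi(T)|}{\lambda}\le\frac{512}{3N}\le\frac1{24}.$$

By (10), the chain is replaced at time $T+1$ by a function $\phi$ with $|\phi|=1$ and $\phi[1]>0.99$. The other 15 layers are still unchanged.

Now apply (18) with $a>0.99$. The constants added to $\beta_j$ and $\omega_S$ exceed one, so all 15 layers become the constant $1$. By Lemma 3, the remaining layer keeps a constant coefficient above $0.99$. Thus $f(T+2)[1]>0.99$, and Lemma 3 applies to the whole stack from then on. None of the functions normalized along the way has a zero. Together with Lemma 1, this proves statement 1).

*The elements of the matrix.* Let $t<T$. The monomial $1$ has coefficient $\frac1{16}$ in the five singleton layers and zero in all others. By (7), $f(t)[1]=5/256$.

For $\gamma\ne0$, the coefficient $f(t)[\zeta^\gamma]$ is a sum of five terms $\pm1/256$. The signs are the values of a nontrivial character at the five labels. They are not all equal, because the pairwise sums of these labels generate the group of even subsets. Hence $|f(t)[\zeta^\gamma]|\le3/256$.

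Every other monomial belongs to at most one of the 16 layers. Its coefficient there, divided by the square root of its weight, has magnitude $\frac1{16}$ for $\beta_j$ and $\omega_S$, and at most $1/N$ for the chain. Stacking divides these numbers by 16. Lemma 1 now gives the claimed values for all $t<t_N$.

At $t=t_N$ itself, (19) adds a small term to the diagonal. For statement 2) we therefore take the integer in the theorem to be $t_N-1$. This still meets the bound, since (15) gives

$$t_N-1>3^{t_{N-1}}/15\ge2^{t_{N-1}}\ge\operatorname{tow}_{N-4}(b).$$

*The one-unit algorithm.* After $t$ steps, row $j$ is proportional to $(u_{jl}(0)^{3^t})_l$. The squared tangent of its angle to the $j$th unit vector is

$$\sum_{l\ne j}\Big(\frac{u_{jl}(0)}{u_{jj}(0)}\Big)^{2\cdot3^t}\le\Big(\frac35\Big)^{2\cdot3^t-2}\Big(\frac{256}5\Big)^2,$$

by statement 2) and $\sum_lu_{jl}(0)^2=1$. The distance is at most the tangent, which proves statement 3). ∎

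*Remark:* During the delay, no output draws as much as $0.04\%$ of its variance from any one source. With $b=1$, the input size is polynomial in $n$ while the height of the tower grows like $\sqrt n$. With $n$ fixed, the delay is at least an $(N-4)$-fold exponential of $b$.

### C. Some Consequences

*Other dimensions.* For any $n\ge2^{95}$, take the largest admissible $N$ with $2^{71}N^2\le n$ and append an identity block to $\mathbf U(0)$. Iteration (2) acts on the blocks separately, and $N\ge2^{-37}\sqrt n$. The tower bound on the time needed to separate all the sources therefore holds in every such dimension.

*Finite samples.* There is a list of $O(n^2)$ vectors in $\{\pm1\}^n$ on which any four coordinates are independent and unbiased [1]. Its sample moments up to order four are those of independent binary sources. Use this list as the source sample, with $\mathbf A=\mathbf U(0)$, $\mathbf V=\mathbf I$, and initial matrix $\mathbf W=\mathbf I$. The sample version of (1) then coincides with the ideal one. Theorem 1 thus also holds, in exact arithmetic, for a rational data set of size polynomial in $n$ and $b$.

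*Stopping rules.* The monotonicity argument of [11] and [15] shows that most steps must be very short. Let $\boldsymbol\Delta(t)=\mathbf U(t+1)-\mathbf U(t)$. The polar factor $\mathbf U(t+1)$ maximizes the inner product with $\bar{\mathbf U}(t)$ among orthogonal matrices, so $\sum_{j,l}u_{jl}(t)^3\Delta_{jl}(t)\ge0$. Also,

$$(u+\Delta)^4-u^4-4u^3\Delta-\tfrac13\Delta^4=\tfrac23\Delta^2(3u+\Delta)^2\ge0.$$

Each step therefore raises $\sum u_{jl}^4$ by at least $\frac13\sum\Delta_{jl}^4\ge\|\boldsymbol\Delta\|_F^4/(3n^2)$. Since this cost lies in $[0,n]$,

$$\sum_t\|\boldsymbol\Delta(t)\|_F^4\le3n^3. \tag{20}$$

Suppose that the algorithm is stopped as soon as $\|\boldsymbol\Delta(t)\|_F\le\delta$. If $\delta^4\ge3n^3/T$, then by (20) it stops no later than time $T$ and returns a mixed matrix. To obtain the sources in our example, $1/\delta$ must itself be of tower size.

## V. Conclusion

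Oja and Yuan showed that symmetrical orthogonalization preserves the local speed of FastICA. For the kurtosis cost function, their result has no worst-case global counterpart. In exact arithmetic and for kurtoses of equal magnitude, the orthogonalization can turn four steps into a tower of exponentials of height proportional to $\sqrt n$, while the limit and the final cubic convergence stay the same. The delay combines two features of the algorithm. Cubing makes an idle variable extremely small, and a discontinuity of the orthogonalization then makes that variable unstable.

The example relies on exact algebraic relations between the matrix elements, which rounding or a random perturbation would be expected to destroy. Its dimension is also very large, and we have not tried to reduce the constants. It therefore does not conflict with the speed seen in practice. It shows that a useful global bound needs more than rational input, eventual success, and a row maximum that exceeds the other elements by a fixed factor such as $5/3$.

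We have not proved a matching upper bound. Each switch of a relay moves the matrix by at least $2$ in Frobenius norm, so (20) limits any chain of this kind to $O(n^3)$ stages. Whether every successful run from a rational start separates the sources within a tower of polynomial height remains open.
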